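# Index Codes with Nearly Minimum Locality for Unicast Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The locality of an index code is the largest number of coded symbols that a receiver reads per message symbol it demands. Its minimum value is one, and at this value fractional clique covering is known to be optimal for single unicast problems and for three receiver unicast problems. In this paper we ask how far above one the locality must be before clique covering can be beaten by a large factor. For unicast problems with $n$ receivers and arbitrarily many messages, and for $2^{-n}\le\epsilon\le 1/n$, we show that raising the locality from $1$ to $1+\epsilon$ lowers the optimal broadcast rate by a factor $O(\Delta)$, where $\Delta=n/\log(1/\epsilon)$, and that some problems attain a factor $\Omega(\Delta/\log^4(2\Delta))$. The worst-case gain is therefore bounded exactly when $\epsilon$ is exponentially small in $n$. We also show that the standard reduction to a single unicast problem, which is lossless at both ends of the rate-locality trade-off, has a worst-case loss obeying the same bounds when $2^{-n}\le\epsilon\le 1/n^2$. The converses hold for non-linear codes and combine an entropy inequality with Hall's theorem. The achievability uses a scalar linear code on the Boolean hypercube, built from random expanders.

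## I. Introduction

In index coding, one transmitter serves several receivers over a noiseless broadcast link, and shortens its transmission by using the messages that the receivers already hold [1], [2]. The *broadcast rate* is the length of the codeword divided by the length of one message. In a *locally decodable* index code each receiver reads only a part of the codeword [3], and the *locality* measures this part against the size of the receiver's demand [4]. Locality one means that no receiver reads more symbols than it wants.

We study *unicast* problems, in which $N$ messages $\mathbf x_1,\dots,\mathbf x_N$ are sent to $n$ receivers $u_1,\dots,u_n$. Receiver $u_i$ demands the messages indexed by $W_i$ and knows those indexed by $K_i$. The sets $W_i$ are non-empty and partition $[N]$, and $W_i\cap K_i=\emptyset$. The remaining indices $Y_i=[N]\setminus(W_i\cup K_i)$ are the interference at $u_i$. The problem is *single unicast* if every $W_i$ is a singleton.

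Earlier work determines the trade-off between rate and locality at special points or for special problems. Haviv and Langberg [3] observed that clique covering is optimal among scalar linear codes of locality one. Natarajan, Krishnan and Lalitha [4] proved that fractional clique covering is optimal among all codes of locality one. The whole trade-off is known for the directed 3-cycle, and among linear codes for all directed cycles [4], [5]. These results concern single unicast problems. Joy and Natarajan [6] allowed several demands per receiver and proved that clique covering is optimal at locality one for three receivers. They compared a unicast problem with its *equivalent single unicast problem* (ESUP), in which each receiver is split into one receiver per demanded message. Far from locality one, clique covering can be suboptimal by a polynomial factor [7]. This says little about locality $1+\epsilon$, since time sharing with a code of locality at least two then saves at most a fraction $\epsilon$ of the rate.

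In this paper we ask how robust the minimum-locality point is. If every receiver may read a fraction $\epsilon$ more than it demands, by what factor can the optimal rate fall? For $2^{-n}\le\epsilon\le1/n$ we show that the worst-case factor over all $n$ receiver unicast problems is $n/\log(1/\epsilon)$, up to a constant and a fourth power of the logarithm of this quantity. At $\epsilon=1/n^2$, for example, the rate can fall by a factor $\Omega(n/\log^5 n)$, although no locality can reduce it by a factor larger than $n$. At the same locality the rate of the ESUP falls by a factor of at most $3$. Thus the gain comes from decoding many demands jointly, and the ESUP can be very far from equivalent just above locality one. The lower bounds are asymptotic. Their constants are not optimized, and the problems that attain them are chosen at random and have up to $n2^{n-1}$ messages.

Our construction needs invertible encoding matrices in which many prescribed blocks have very small rank. Matrices of large rank covered by blocks of small rank are the subject of Razborov's rank measure [8], and the exponential bounds on that measure in [9], [10] suggested the behaviour proved here. Truncating to small subsets of an expanding system is an idea from degree lower bounds for parity equations, such as [11]. Our proofs do not depend on the results of those papers.

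Section II gives the model and background. In Section III we show how to round a code of small locality to a clique cover, and we construct the extremal problems. The main results are proved in Section IV.

*Notation:* We write $[N]=\{1,\dots,N\}$, and $\log$ is to base $2$. Vectors are in bold, $\mathrm{wt}$ is the Hamming weight, $\mathbf e_j$ is the $j$th unit vector, and $\mathbf e_F=\sum_{j\in F}\mathbf e_j$.

## II. System Model and Background

*Graphs of a unicast problem.* As in [6], we denote a unicast problem by $\mathcal B$ and its ESUP by $G$. For every $i$ and every $v\in W_i$, the ESUP has a receiver that demands $\mathbf x_v$ and knows $\mathbf x_{K_i}$. The *underlying undirected graph* $G_u$ has vertex set $[N]$, with $v\in W_i$ adjacent to $v'\in W_j$ if and only if $v\in K_j$ and $v'\in K_i$. In particular, a clique contains at most one element of each $W_i$.

*Rate and locality.* The messages lie in $\mathcal A^m$, where $\mathcal A$ is a fixed finite alphabet with $|\mathcal A|\ge2$. An arbitrary function maps them to a codeword $\mathbf c\in\mathcal A^\ell$, and $u_i$ reads the positions $R_i\subseteq[\ell]$. The code is *valid* if, for each $i$, the demand $\mathbf x_{W_i}$ is a function of $\mathbf c_{R_i}$ and $\mathbf x_{K_i}$. Its rate is $\ell/m$ and its locality is $\max_i |R_i|/(m|W_i|)$. Let $\beta^*_{\mathcal B}(r)$ be the infimum of the rates of valid codes with locality at most $r$, over all $m$. Define $\beta^*_G(r)$ in the same way.

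A valid code has $m|W_i|\le|R_i|\le\ell$. A code for $G$ is also a code for $\mathcal B$ of no larger locality, since $u_i$ can read everything that its $|W_i|$ copies read [6]. By [4, Theorem 1], $\beta_G^*(1)$ equals the fractional clique covering number $\bar\chi_f(G_u)$. Hence, for all $r\ge1$,

$$
N/n\le\beta^*_{\mathcal B}(r)\le\beta^*_G(r)\le\beta^*_G(1)=\bar\chi_f(G_u)\le N. \tag{1}
$$

When locality is unrestricted, $\mathcal B$ and $G$ have the same valid encoders and hence the same optimal rate.

**Definition 1.** The *gain over minimum locality* and the *loss from splitting* are

$$
\Gamma(n,\epsilon)=\sup_{\mathcal B}\frac{\beta^*_{\mathcal B}(1)}{\beta^*_{\mathcal B}(1+\epsilon)},
\qquad
\Lambda(n,\epsilon)=\sup_{\mathcal B}\frac{\beta^*_{G}(1+\epsilon)}{\beta^*_{\mathcal B}(1+\epsilon)},
$$

where $\mathcal B$ ranges over all unicast problems with $n$ receivers and $G$ is the ESUP of $\mathcal B$.

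By (1), both quantities lie between $1$ and $n$. The gain $\Gamma$ is non-decreasing in $\epsilon$.

*Combinatorial background.* The number $\bar\chi_f(G_u)$ is the least total weight of a non-negative weighting of cliques in which the cliques through each vertex have weight at least one. If no clique has more than $\omega$ vertices, then $\bar\chi_f(G_u)\ge N/\omega$. Suppose that a list of $\ell$ cliques, possibly empty or repeated, covers each vertex $v$ at least $m-\delta_v$ times, where $\delta_v\ge0$. Adding singleton cliques and dividing by $m$ gives

$$
m\,\bar\chi_f(G_u)\le\ell+\sum_v\delta_v. \tag{2}
$$

We use the deficiency form of Hall's theorem [12]: if every set $X$ of left vertices in a finite bipartite graph has at least $|X|-\delta$ neighbors, then some matching misses at most $\delta$ left vertices. We also use Hoeffding's inequality [13]: for uniform $\mathbf y\in\mathbb F_2^k$ and $\theta>0$,

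$$
\Pr\big[\,|\mathrm{wt}(\mathbf y)-k/2|\ge\theta\,\big]\le2e^{-2\theta^2/k}. \tag{3}
$$

## III. Technical Preliminaries

We first measure how strongly a part of the codeword depends on a set of messages. Take the messages to be independent and uniform, and compute entropies to base $|\mathcal A|$. For $R\subseteq[\ell]$ and $S\subseteq[N]$, put

$$
h(R,S)=H(\mathbf c_R\mid\mathbf x_{[N]\setminus S}).
$$

Part (i) of the next lemma is a quantitative counterpart of [6, Lemma 4].

**Lemma 1.** *For any encoder, the following hold.*

*(i) The function $h$ is non-decreasing and subadditive in each argument, and $h(R,S)\le|R|$.*

*(ii) Suppose that $\mathbf x_W$ is a function of $\mathbf c_R$ and $\mathbf x_K$, where $W\cap K=\emptyset$. Then $h(R,S)\ge m|S|$ for every $S\subseteq W$, and*

$$
h\big(R,[N]\setminus(W\cup K)\big)\le|R|-m|W|.
$$

*Proof.* (i) Only subadditivity in $S$ is not immediate. By monotonicity it suffices to treat disjoint sets $S,S'$. Let $Z=\mathbf x_{[N]\setminus(S\cup S')}$. Then

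$$
h(R,S\cup S')=I(\mathbf c_R;\mathbf x_S\mid Z)+H(\mathbf c_R\mid Z,\mathbf x_S).
$$

The second term is $h(R,S')$. Since the messages are independent and determine $\mathbf c_R$, the first term is at most

$$
I(\mathbf c_R,\mathbf x_{S'};\mathbf x_S\mid Z)=I(\mathbf c_R;\mathbf x_S\mid Z,\mathbf x_{S'})=h(R,S).
$$

(ii) The pair $(\mathbf c_R,\mathbf x_{[N]\setminus S})$ determines $\mathbf x_S$, so $h(R,S)\ge H(\mathbf x_S\mid\mathbf x_{[N]\setminus S})=m|S|$. The second claim follows from

$$
|R|\ge H(\mathbf c_R\mid\mathbf x_K)=H(\mathbf c_R,\mathbf x_W\mid\mathbf x_K)=m|W|+H(\mathbf c_R\mid\mathbf x_K,\mathbf x_W).\qquad\blacksquare
$$

In particular, a valid code for $\mathcal B$ with locality at most $1+\epsilon$ satisfies

$$
h(R_j,Y_j)\le\epsilon m|W_j|\le\epsilon\ell\qquad\text{for all }j\in[n]. \tag{4}
$$

### A. Rounding an Index Code to a Clique Cover

**Theorem 1.** *For every unicast problem $\mathcal B$ with $n$ receivers and every $\epsilon\ge0$,*

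$$
\bar\chi_f(G_u)\le\big(1+n(n-1)2^{n-2}\epsilon\big)\,\beta^*_{\mathcal B}(1+\epsilon).
$$

*Proof.* Take a valid code with locality at most $1+\epsilon$. Let $T_p=\{j:p\in R_j\}$ be the set of receivers that read position $p$, and let $P_T=\{p:T_p=T\}$.

Fix $i$. Form a bipartite graph with $m$ copies of each $v\in W_i$ on the left and the positions $R_i$ on the right. Join a copy of $v$ to $p$ if $v\in K_j$ for every $j\in T_p\setminus\{i\}$.

Let $X$ be a non-empty set of left vertices, and let $S\subseteq W_i$ be the set of messages with a copy in $X$. Let $Q\subseteq R_i$ be the set of positions with no neighbor in $X$. Adjacency depends on $p$ only through $T_p$, so $Q$ is a union of non-empty classes $P_T$ with $i\in T$. For each such class, every $v\in S$ lies in $Y_j$ for some $j\in T\setminus\{i\}$. Also $P_T\subseteq R_j$ for all $j\in T$. Lemma 1(i) and (4) give

$$
h(P_T,S)\le\sum_{j\in T\setminus\{i\}}h(P_T,Y_j)\le(|T|-1)\,\epsilon\ell .
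$$

Since $\sum_{T\ni i}(|T|-1)=(n-1)2^{n-2}$, Lemma 1 now yields

$$
|X|\le m|S|\le h(R_i,S)\le|R_i\setminus Q|+(n-1)2^{n-2}\epsilon\ell .
$$

The neighborhood of $X$ is $R_i\setminus Q$. By Hall's theorem, some matching misses at most $(n-1)2^{n-2}\epsilon\ell$ left vertices.

Choose such a matching for every $i$. If distinct messages $v\in W_i$ and $v'\in W_j$ are matched to the same position $p$, then $i\ne j$ and $i,j\in T_p$. It follows that $v\in K_j$ and $v'\in K_i$. Hence the messages matched to each position form a clique. A message lies in as many of these $\ell$ cliques as it has matched copies, so (2) gives

$$
m\,\bar\chi_f(G_u)\le\ell+n(n-1)2^{n-2}\epsilon\ell.
$$

Divide by $m$ and take the infimum over codes. $\blacksquare$

Together with (1), the case $\epsilon=0$ identifies the numerator of $\Gamma$, in agreement with the cases treated in [4] and [6]:

$$
\beta^*_{\mathcal B}(1)=\beta_G^*(1)=\bar\chi_f(G_u). \tag{5}
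$$

For the ESUP the exponential coefficient can be replaced by a quadratic one, however many messages there are. The proof is a robust version of the disjointness argument in [4].

**Theorem 2.** *If $G$ is the ESUP of a unicast problem with $n$ receivers, then for every $\epsilon\ge0$,*

$$
\bar\chi_f(G_u)\le(1+2n^2\epsilon)\,\beta^*_G(1+\epsilon).
$$

*Proof.* Take a valid code for $G$ in which $\mathbf x_v$ is decoded from the positions $Q_v$, with $m\le|Q_v|\le(1+\epsilon)m$. The sets $R_i=\bigcup_{v\in W_i}Q_v$ make it a valid code for $\mathcal B$ of locality at most $1+\epsilon$, so (4) holds.

For $i\ne j$, let $S=W_i\cap Y_j$ and $Q=\bigcup_{v\in S}Q_v$. Since $\mathbf c_Q$ and $\mathbf x_{K_i}$ determine $\mathbf x_S$, Lemma 1 gives

$$
m|S|\le h(Q,S)\le|Q\setminus R_j|+h(R_j,Y_j)\le\sum_{v\in S}|Q_v\setminus R_j|+\epsilon\ell .
$$

Therefore

$$
\sum_{v\in W_i\cap Y_j}|Q_v\cap R_j|\le\epsilon m|S|+\epsilon\ell\le2\epsilon\ell. \tag{6}
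$$

We now shrink the sets $Q_v$, keeping the sets $R_j$ fixed. First, for each $i$, keep each position of $R_i$ in only one of the sets $Q_v$ with $v\in W_i$. This takes $\sum_{v\in W_i}|Q_v|-|R_i|\le\epsilon m|W_i|\le\epsilon\ell$ deletions for each $i$. Second, whenever $v\in Y_j$, delete from $Q_v$ all positions in $R_j$. By (6), the two steps together take at most $n\epsilon\ell+2n(n-1)\epsilon\ell\le2n^2\epsilon\ell$ deletions.

Suppose that a position remains in both $Q_v$ and $Q_{v'}$, where $v\in W_i$ and $v'\in W_j$ are distinct. The first step forces $i\ne j$, and the second forces $v\in K_j$ and $v'\in K_i$. So each position defines a clique, and (2) gives $m\bar\chi_f(G_u)\le(1+2n^2\epsilon)\ell$. $\blacksquare$

### B. The Unicast Problem $\mathcal B_{n,\epsilon}$

Fix $n\ge2$ and $2^{-n}\le\epsilon\le1/n$. Put $d=\log(1/\epsilon)$, so that $1\le\log n\le d\le n$, and set

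$$
g=\lceil\log(2n/d)\rceil,\qquad a=64g^2,\qquad t=2^{18}g\lceil d\rceil,\qquad k=2^{15}g^3t. \tag{7}
$$

Call $\mathbf y\in\mathbb F_2^k$ *balanced* if $|\mathrm{wt}(\mathbf y)-k/2|<gt/2$.

The receivers will correspond to the directions of the hypercube $\mathbb F_2^n$, and each receiver will label the points of the hypercube by vectors in $\mathbb F_2^k$. The next lemma provides, at each balanced label, a set of directions in which the weight of the label increases steadily.

**Lemma 2.** *There are linear maps $L_1,\dots,L_n:\mathbb F_2^n\to\mathbb F_2^k$, and sets $J_i(\mathbf y)\subseteq[n]\setminus\{i\}$ for $i\in[n]$ and balanced $\mathbf y$, with the following properties.*

*(i) If $F\subseteq J_i(\mathbf y)$ and $|F|\le t$, then $\mathrm{wt}(\mathbf y+L_i\mathbf e_F)\ge\mathrm{wt}(\mathbf y)+g|F|$.*

*(ii) If $T\subseteq[n]$, and for each $i\in T$ there is a balanced $\mathbf y_i$ with $J_i(\mathbf y_i)\cap T=\emptyset$, then $|T|\le8k$.*

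*Proof.* Consider $n\times a$ arrays $\pi$ with entries in $[k]$. Call an array *expanding* if every set of $s\le t$ rows contains at least $(a-g)s$ distinct values.

*Step 1: a uniformly random array is expanding with probability at least $1/2$.* This is the usual union bound for expanders. Fix $s$ rows, with $1\le s\le\min\{t,n\}$, and reveal their entries in order. Each entry repeats an earlier value with conditional probability at most $as/k$. Since $gk=8a^2t$, the probability of at least $gs$ repetitions is at most

$$
\binom{as}{gs}\Big(\frac{as}{k}\Big)^{gs}\le\Big(\frac{ea^2s}{gk}\Big)^{gs}\le\Big(\frac{s}{2t}\Big)^{gs}\le\Big(\frac{2^{-g}s}{t}\Big)^{s}.
$$

There are at most $(en/s)^s$ choices of the rows, and $n2^{-g}\le d/2$. So the failure probability is at most $\sum_{s\ge1}(ed/(2t))^s\le\sum_{s\ge1}3^{-s}=1/2$.

*Step 2: the maps and property (i).* For an array $\pi$, define a linear map $L^\pi$ over $\mathbb F_2$ and integer scores $\sigma_j^\pi$ by

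$$
L^\pi\mathbf e_j=\sum_{\tau=1}^a\mathbf e_{\pi(j,\tau)},
\qquad
\sigma^\pi_j(\mathbf y)=\sum_{\tau=1}^a(-1)^{y_{\pi(j,\tau)}}.
$$

Given expanding arrays $\pi_1,\dots,\pi_n$, put

$$
L_i=L^{\pi_i},\qquad J_i(\mathbf y)=\{j\ne i:\sigma_j^{\pi_i}(\mathbf y)\ge3g\}.
$$

Let $F$ be as in (i), and let $\nu_b$ be the number of occurrences of $b\in[k]$ in the rows $F$ of $\pi_i$. Expansion says that $\sum_{b:\nu_b\ge1}(\nu_b-1)\le g|F|$. For every integer $\nu\ge1$ we have $0\le\nu-(\nu\bmod2)\le2(\nu-1)$. Hence

$$
\begin{aligned}
\mathrm{wt}(\mathbf y+L_i\mathbf e_F)-\mathrm{wt}(\mathbf y)
&=\sum_b(-1)^{y_b}(\nu_b\bmod2)\\
&\ge\sum_b(-1)^{y_b}\nu_b-2g|F|\\
&=\sum_{j\in F}\sigma_j^{\pi_i}(\mathbf y)-2g|F|\ \ge\ g|F|.
\end{aligned}
$$

*Step 3: large scores are common.* Fix a balanced $\mathbf y$, and let $\pi$ be uniform among all arrays. The scores of different rows are independent. Each is a sum of $a$ independent signs, and each sign is negative with a probability within $gt/(2k)$ of $1/2$. A score can therefore be coupled to agree with a sum of $a$ fair signs except with probability at most $agt/(2k)=2^{-10}$.

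The fair sum is symmetric and takes each value with probability at most $a^{-1/2}=1/(8g)$. It is even, so it takes at most $3g$ values in the open interval $(-3g,3g)$. Consequently

$$
\Pr\big[\sigma_j^\pi(\mathbf y)\ge3g\big]\ge\tfrac12\big(1-\tfrac38\big)-2^{-10}>\tfrac14 .
$$

*Step 4: property (ii).* Choose $\pi_1,\dots,\pi_n$ independently and uniformly among the expanding arrays. The hypothesis of (ii) passes to subsets of $T$, so it suffices to exclude sets of size $8k+1$. Fix such a set $T$ and an index $i\in T$. By Step 1, conditioning on expansion at most doubles any probability. By Step 3 and a union bound over $\mathbf y$, the probability that $J_i(\mathbf y)\cap T=\emptyset$ for some balanced $\mathbf y$ is at most

$$
2\cdot2^k(3/4)^{8k}<2^{1-k}\le1/n .
$$

The last inequality uses $k\ge d+1\ge\log n+1$. These events are independent for different $i\in T$, so all of them occur with probability less than $n^{-(8k+1)}$. There are at most $n^{8k+1}$ sets $T$. Hence some choice of the arrays satisfies (ii). $\blacksquare$

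We now define the labels. If $\mathbf s_i\in\mathbb F_2^k$ is uniform, then $L_i\mathbf z+\mathbf s_i$ is uniform for each $\mathbf z$. By (3) and averaging, we can fix $\mathbf s_i$ so that the label

$$
\lambda_i(\mathbf z)=L_i\mathbf z+\mathbf s_i
$$

is unbalanced for at most a fraction $2e^{-g^2t^2/(2k)}=2e^{-4\lceil d\rceil}$ of the points $\mathbf z\in\mathbb F_2^n$. Let $E$ be the set of points at which at least one of the $n$ labels is unbalanced. Since $n\le2^d$, $e^4>2^5$ and $d\ge1$,

$$
|E|/2^n\le2ne^{-4d}\le2^{1-4d}\le\epsilon/4. \tag{8}
$$

**Definition 2.** For $i\in[n]$, let

$$
V_i=\{\mathbf w\in\mathbb F_2^n:\ w_i=1,\ \ \mathbf w\notin E,\ \ \mathbf w+\mathbf e_i\notin E\}.
$$

The problem $\mathcal B_{n,\epsilon}$ has one message $x_{i,\mathbf w}$ for each $i\in[n]$ and $\mathbf w\in V_i$. This message is demanded by $u_i$. It is known to $u_j$, for $j\ne i$, if and only if $j\notin J_{i,\mathbf w}$, where $J_{i,\mathbf w}=J_i(\lambda_i(\mathbf w))$.

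**Lemma 3.** *In $\mathcal B_{n,\epsilon}$ we have $|W_i|\ge(1-\epsilon/2)2^{n-1}$ for every $i$, and $\bar\chi_f(G_u)\ge n2^n/(32k)$.*

*Proof.* The $2^{n-1}$ edges of the hypercube in direction $i$ are disjoint, and $|W_i|=|V_i|$ counts those that avoid $E$. The first claim follows from (8), and it implies $N\ge n2^{n-2}$.

A clique of $G_u$ consists of messages $x_{i,\mathbf w_i}$, one for each $i$ in some set $T$. Each of them is known to all the other receivers in $T$, so $J_i(\lambda_i(\mathbf w_i))\cap T=\emptyset$ for all $i\in T$. Lemma 2(ii) gives $|T|\le8k$. Thus $\bar\chi_f(G_u)\ge N/(8k)$. $\blacksquare$

The code will spread the message $x_{i,\mathbf w}$ over the set

$$
D_{i,\mathbf w}=\{\mathbf w+\mathbf e_F:\ F\subseteq J_{i,\mathbf w},\ |F|\le t\}.
$$

Part (i) below lets $u_i$ separate its own messages. Part (ii) confines all interference to edges that meet $E$.

**Lemma 4.** *Let $i\in[n]$ and $\mathbf w\in V_i$.*

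*(i) The set $D_{i,\mathbf w}$ contains $\mathbf w$. Every other point $\mathbf z$ in it has $z_i=1$ and $\mathrm{wt}(\lambda_i(\mathbf z))>\mathrm{wt}(\lambda_i(\mathbf w))$.*

*(ii) If $j\in J_{i,\mathbf w}$ and exactly one of $\mathbf z$ and $\mathbf z+\mathbf e_j$ lies in $D_{i,\mathbf w}$, then that point lies in $E$.*

*Proof.* Part (i) follows from $i\notin J_{i,\mathbf w}$ and Lemma 2(i). For (ii), write the point that lies in $D_{i,\mathbf w}$ as $\mathbf w+\mathbf e_F$. Flipping coordinate $j$ adds $j$ to $F$ or removes it, and this leaves $D_{i,\mathbf w}$ only if $|F|=t$. Since $\lambda_i(\mathbf w)$ is balanced, Lemma 2(i) gives

$$
\mathrm{wt}(\lambda_i(\mathbf w+\mathbf e_F))\ge\mathrm{wt}(\lambda_i(\mathbf w))+gt>k/2+gt/2 .
$$

Hence $\mathbf w+\mathbf e_F\in E$. $\blacksquare$

## IV. Worst-Case Rates at Nearly Minimum Locality

We first bound the gain $\Gamma$, and then compare a unicast problem with its ESUP. Throughout this section,

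$$
\Delta=\frac{n}{\log(1/\epsilon)}.
$$

### A. The gain over minimum locality

**Theorem 3.** *For all $n\ge2$ and $2^{-n}\le\epsilon\le1/n$,*

$$
\frac{c_0\,\Delta}{\log^4(2\Delta)}\ \le\ \Gamma(n,\epsilon)\ \le\ 6\Delta,
$$

*where $c_0=2^{-43}$. The upper bound holds for all $2^{-n}\le\epsilon<1$.*

#### 1) Proof of achievability for Theorem 3

We give a code for $\mathcal B_{n,\epsilon}$ with $m=1$ and $\ell=2^n$. Identify $\mathcal A$ with the integers modulo $|\mathcal A|$. The transmitter forms the function

$$
f(\mathbf z)=\sum_{(i,\mathbf w):\ \mathbf z\in D_{i,\mathbf w}}x_{i,\mathbf w},\qquad\mathbf z\in\mathbb F_2^n,
$$

and sends its signed Möbius transform

$$
c_{\mathbf p}=\sum_{\mathbf z\le\mathbf p}(-1)^{\mathrm{wt}(\mathbf z)}f(\mathbf z),\qquad\mathbf p\in\mathbb F_2^n .
$$

Here $\mathbf z\le\mathbf p$ means that the support of $\mathbf z$ is contained in that of $\mathbf p$. Receiver $u_j$ reads the $2^{n-1}$ symbols $c_{\mathbf p}$ with $p_j=1$.

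For $z_j=1$, write $\partial_jf(\mathbf z)=f(\mathbf z)-f(\mathbf z+\mathbf e_j)$. If $p_j=1$, pairing the terms of $c_{\mathbf p}$ along direction $j$ gives

$$
c_{\mathbf p}=\sum_{\mathbf z\le\mathbf p,\ z_j=1}(-1)^{\mathrm{wt}(\mathbf z)}\,\partial_jf(\mathbf z).
$$

Ordered by $\mathrm{wt}(\mathbf p)$, these equations are triangular with diagonal entries $\pm1$. So $u_j$ recovers $\partial_jf(\mathbf z)$ for every $\mathbf z$ with $z_j=1$.

Now let $\mathbf z\in V_j$. Neither $\mathbf z$ nor $\mathbf z+\mathbf e_j$ lies in $E$. By Lemma 4(ii), every message $x_{i,\mathbf w}$ with $j\in J_{i,\mathbf w}$ has coefficient zero in $\partial_jf(\mathbf z)$. These are exactly the interfering messages at $u_j$. The receiver subtracts the contribution of the messages it knows. By Lemma 4(i), its own messages do not occur in $f(\mathbf z+\mathbf e_j)$, so it is left with

$$
x_{j,\mathbf z}+\sum_{\mathbf w\in V_j\setminus\{\mathbf z\}:\ \mathbf z\in D_{j,\mathbf w}}x_{j,\mathbf w}.
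$$

Again by Lemma 4(i), each $\mathbf w$ in this sum has $\mathrm{wt}(\lambda_j(\mathbf w))<\mathrm{wt}(\lambda_j(\mathbf z))$. Hence $u_j$ decodes all its messages in increasing order of $\mathrm{wt}(\lambda_j(\mathbf z))$, and the code is valid.

By Lemma 3 the locality is at most $1/(1-\epsilon/2)\le1+\epsilon$. Thus $\beta^*_{\mathcal B_{n,\epsilon}}(1+\epsilon)\le2^n$. Using Lemma 3 and (7),

$$
\frac{\bar\chi_f(G_u)}{\beta^*_{\mathcal B_{n,\epsilon}}(1+\epsilon)}\ \ge\ \frac{n}{32k}\ =\ \frac{n}{2^{38}g^4\lceil d\rceil}\ \ge\ \frac{c_0\,\Delta}{\log^4(2\Delta)}. \tag{9}
$$

The last step uses $\lceil d\rceil\le2d$ and $g\le2\log(2\Delta)$. By (5), the numerator on the left is $\beta^*_{\mathcal B_{n,\epsilon}}(1)$. This proves the lower bound. $\blacksquare$

#### 2) Proof of converse for Theorem 3

Let $\mathcal B$ be any unicast problem with $n$ receivers, and let $d=\log(1/\epsilon)\in(0,n]$. Put $s=\lfloor d/2\rfloor+1$. Divide the receivers into $\lceil n/s\rceil\le2\Delta+1\le3\Delta$ groups of size at most $s$.

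For a group $I$, let $\mathcal B_I$ be the subproblem formed by the receivers in $I$ and the messages they demand. Its underlying undirected graph $G_{I,u}$ is the subgraph of $G_u$ induced by these messages. Fixing all other messages to constants turns a code for $\mathcal B$ into a code for $\mathcal B_I$ with the same rate and no larger locality. Since $b(b-1)\le2^b$ for every positive integer $b$,

$$
|I|(|I|-1)2^{|I|-2}\le4^{s-1}\le2^d=1/\epsilon .
$$

Theorem 1 applied to $\mathcal B_I$ therefore gives

$$
\bar\chi_f(G_{I,u})\le2\beta^*_{\mathcal B_I}(1+\epsilon)\le2\beta^*_{\mathcal B}(1+\epsilon).
$$

Fractional clique covers of the graphs $G_{I,u}$ together cover $G_u$, so

$$
\bar\chi_f(G_u)\le6\Delta\,\beta^*_{\mathcal B}(1+\epsilon). \tag{10}
$$

The upper bound follows from (5). $\blacksquare$

Theorem 3 determines how small the excess locality must be for clique covering to stay within a constant factor of optimal on all problems.

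**Corollary 1.** *For a sequence $\epsilon_n>0$, the gains $\Gamma(n,\epsilon_n)$ are bounded if and only if there is a $\gamma>0$ such that $\epsilon_n\le2^{-\gamma n}$ for all large $n$.*

*Proof.* If such a $\gamma$ exists, we may assume $\gamma\le1$. Monotonicity in $\epsilon$ and Theorem 3 then give $\Gamma(n,\epsilon_n)\le6/\gamma$ for large $n$. Otherwise, put $\epsilon_n'=\min\{\epsilon_n,1/n\}$. Along some subsequence $n/\log(1/\epsilon'_n)\to\infty$, and on this subsequence $\Gamma(n,\epsilon_n)\ge\Gamma(n,\epsilon_n')\to\infty$ by Theorem 3. $\blacksquare$

In particular, the coefficient $n(n-1)2^{n-2}$ in Theorem 1 cannot be replaced by any $C_n=2^{o(n)}$, since that would give $\Gamma(n,1/C_n)\le2$. A single unicast problem is its own ESUP, so for such problems Theorem 2 shows that the coefficient $2n^2$ suffices.

### B. The loss from splitting the receivers

A unicast problem and its ESUP have the same optimal rate at locality one, by (5), and also when locality is unrestricted. Between these two points their rates can differ by nearly the largest factor that (1) allows.

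**Theorem 4.** *For all $n\ge4$ and $2^{-n}\le\epsilon\le1/n^2$,*

$$
\frac{c_0\,\Delta}{3\log^4(2\Delta)}\ \le\ \Lambda(n,\epsilon)\ \le\ 6\Delta .
$$

*In particular, $\Lambda(n,1/n^2)=\Omega(n/\log^5n)$.*

*Proof.* For the lower bound, let $G$ be the ESUP of $\mathcal B_{n,\epsilon}$. Since $\epsilon\le1/n^2$, Theorem 2 gives $\beta^*_G(1+\epsilon)\ge\bar\chi_f(G_u)/3$, and the claim follows from (9). For the upper bound, every problem satisfies $\beta_G^*(1+\epsilon)\le\bar\chi_f(G_u)$ by (1), and the claim follows from (10). $\blacksquare$

## V. Conclusion

For $n$ receiver unicast problems and $2^{-n}\le\epsilon\le1/n$, we determined the largest gain from raising the locality to $1+\epsilon$, to within a factor $O(\log^4(2\Delta))$. For $2^{-n}\le\epsilon\le1/n^2$, we determined the largest loss from passing to the ESUP to the same accuracy. It remains open to close this logarithmic gap and to find explicit problems that attain the lower bounds.
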